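# A Sharp Exponential Population Threshold for Monotone Fitness Aggregation in the Gaussian (1, λ) CoEA on Bilinear Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A competitive co-evolutionary algorithm (CoEA) usually ranks a solution by reducing its payoffs against the current opponents to one number. Hevia Fajardo and Lehre showed that this choice is decisive on a one-dimensional BILINEAR problem: the average payoff fails, while the worst payoff, with deterministically placed offspring, succeeds. They left open how other methods behave, and whether the picture persists on other intransitive problems.

We study both questions on bilinear problems over $\mathbb R^n$, for the $(1,\lambda)$ CoEA with Gaussian mutation and a step size shared by the two players. We treat all *monotone* aggregation methods at once, that is, all methods that prefer a solution which does strictly better against every opponent.

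For the payoff $x\cdot y$ and small fixed step sizes, the critical population size is $\Theta(\sqrt n\,e^{n/2})$. Below it, every monotone method misses the equilibrium forever with probability close to one when started far away. Above it, the worst payoff reaches an approximate equilibrium in an expected number of generations quadratic in the initial distance.

The lower bound extends to every invertible payoff matrix, with the stable rank in place of $n$. It remains exponential, with a smaller exponent, under arbitrary adaptation of the shared step size. In contrast, the worst payoff combined with intermediate recombination approximately solves $x\cdot y$ with $O(n)$ offspring in expected polynomial time.

## CCS CONCEPTS

• Theory of computation → Theory of randomized search heuristics.

## KEYWORDS

Runtime analysis, Competitive coevolution, Fitness aggregation, MAXIMIN optimisation

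## 1 INTRODUCTION

When two species compete, the value of a trait depends on what the other species currently does. Competitive co-evolutionary algorithms (CoEAs) use this principle for problems in which a solution can only be assessed by playing it against opponents [17]. The same dependence makes them unreliable. Both populations may improve against each other in every generation and still circle the optimum without approaching it.

Every CoEA must turn a table of payoffs into a selection decision. Most do so with a *fitness measure*, such as the average, median or worst payoff of a solution. Others weight the opponents, as in fitness sharing [18], or compare payoff vectors by dominance [8]. Bucci [6] argued that aggregation itself, whatever the method, is a source of pathologies. It is therefore natural to ask which fitness measure is best, and how much the best one can achieve.

Hevia Fajardo and Lehre [9] compared two fitness measures rigorously, using the $(1,\lambda)$ CoEA on BILINEAR over $\mathbb Z\times\mathbb Z$. Averaging needs exponential time. The worst payoff needs at most quadratically many generations when the offspring are placed deterministically, and their experiments show the same contrast for Gaussian mutation on $\mathbb R\times\mathbb R$. They left other fitness measures and other intransitive problems open.

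Further analyses of BILINEAR concern pairwise dominance [11, 14], archives and diversity mechanisms [10]. An alternating $(1,\lambda)$ CoEA has been analysed on DIAGONAL [15]. In all these problems a strategy affects the payoff through a single number, even when it is encoded as a bit string. In higher dimensions, Akimoto [1] proved convergence of a damped approximate best-response method, assuming strong convexity and concavity, which bilinear problems lack.

We consider $n$-dimensional bilinear problems, Gaussian mutation with a shared step size, and the whole class of monotone fitness measures. Let $r$ be the stable rank of the invertible payoff matrix, so that $r=n$ for the payoff $x\cdot y$. Let $c\approx\sqrt{2\ln\lambda}$ be the expected maximum of $\lambda$ standard normal variables.

In Sections 3 and 4 we describe the step that selection produces. The main tool is the Gaussian isoperimetric inequality. It shows that, for small steps, a monotone measure cannot slow the population down appreciably and can turn it only slightly. Turning reduces the distance to the optimum at a rate proportional to at most $c^2$. Mutation in the directions that selection ignores increases it at a rate proportional to $r$.

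In Section 5 we show that the $(1,\lambda)$ CoEA fails with **every** monotone measure if $c^2\le r-4$ and the step size is fixed (Theorem 5.2). For $x\cdot y$ in 50 dimensions this covers all $2\le\lambda\le 9\cdot10^9$. If $\ln\lambda$ is below a small multiple of $r$, no adaptation of the shared step size helps (Theorem 5.1). If $\ln\lambda$ is below a small multiple of $\sqrt r$ and the step size is fixed, every rule that avoids strictly dominated offspring fails, even one that knows the optimum.

In Section 6 we show that the worst payoff succeeds on $x\cdot y$ as soon as $n\ge6$ and $c^2\ge n+5$ (Theorem 6.1). On this problem the critical population size is therefore $\Theta(\sqrt n\,e^{n/2})$, and the worst payoff attains it up to a constant factor among all monotone measures. The same theorem shows that with recombination, $12n$ offspring suffice.

Several ingredients come from earlier work. The Manhattan distance, and the separate treatment of axis crossings, follow [9]. Outward drift of discrete-time learning in zero-sum games is well known [2], and the turn produced by the worst payoff resembles an extragradient step [12]. Progress coefficients and noise reduction by recombination ("genetic repair") come from the theory of evolution strategies [3]. We also use Lamperti's test functions [13] and drift over blocks of state-dependent length [16].

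## 2 PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The standard Gaussian measure is $\gamma$, and $\Phi$ is the standard normal distribution function. $\mathbb E[X;B]$ means $\mathbb E[X\mathbf 1_B]$. Player $x$ maximises the payoff $g$ and player $y$ minimises it.

### 2.1 The (μ/μ, λ) CoEA

For $\mu=1$, Algorithm 1 is the $(1,\lambda)$ CoEA of [9] with Gaussian mutation. For $\mu>1$ it adds intermediate recombination.

---

**Algorithm 1:** $(\mu/\mu,\lambda)$ CoEA

**Require:** integers $1\le\mu\le\lambda/2$ and initial points $x_1,y_1\in\mathbb R^n$.

**For** $t=1,2,\dots$:

1. Choose a step size $\sigma_t>0$, possibly depending on the past.
2. Sample independent standard Gaussian vectors $u_1,\dots,u_\lambda,v_1,\dots,v_\lambda$.
3. Set $P_t(i)=x_t+\sigma_tu_i$ and $Q_t(j)=y_t+\sigma_tv_j$, and evaluate all $\lambda^2$ payoffs.
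4. Select $\mu$ members of $P_t$ and $\mu$ members of $Q_t$. Their means are $x_{t+1}$ and $y_{t+1}$.

---

The *payoff vector* of $P_t(i)$ is $(g(P_t(i),Q_t(j)))_j$, and that of $Q_t(j)$ is $(-g(P_t(i),Q_t(j)))_i$. One vector *dominates* another if it is strictly larger in every coordinate.

**Definition 2.1.** A *monotone fitness measure* is a Borel function $F:\mathbb R^\lambda\to\mathbb R$ such that $F(z)>F(z')$ whenever $z$ dominates $z'$. The algorithm *uses monotone measures* if each player selects the $\mu$ offspring whose payoff vectors have the largest values under such a function, breaking ties arbitrarily. The function may differ between the players and may be chosen afresh before each generation.

Examples are the average, the maximum, all quantiles, trimmed means, soft minima, and the worst payoff $f^{\mathrm{wrs}}(z)=\min_jz_j$.

**Definition 2.2.** Selection *respects dominance* if, whenever an offspring is selected, so is every offspring that dominates it. The rule may otherwise use any information.

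This wider class also contains selection from the non-dominated front, and weighted sums whose positive weights depend on the whole payoff table.

### 2.2 Bilinear

For an invertible $n\times n$ matrix $A$, let
$$\mathrm{BILINEAR}_A(x,y)=(x-\beta)^\top A(y-\alpha).$$
For $n=1$ and $A=1$ this is the function of [9] up to an additive constant. The unique equilibrium is $(\beta,\alpha)$. By translating and scaling we assume throughout that $\alpha=\beta=0$ and $\|A\|=1$.

The *stable rank* is $r=\|A\|_F^2$ and the condition number is $\kappa=\|A^{-1}\|$. We measure distance by
$$M(x,y)=|A^\top x|+|Ay|,\qquad M_t=M(x_t,y_t),$$
and assume $M_1>0$. This distance lies between $(|x|+|y|)/\kappa$ and $|x|+|y|$.

Let $T_\varepsilon$ be the first generation in which $(x_t,y_t)$ or some pair in $P_t\times Q_t$ has $M\le\varepsilon$.

### 2.3 Notation

Let $c$ be the expected maximum of $\lambda$ independent standard normal variables, and $\bar c$ the expected mean of the largest $\mu$ of them. Then
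$$1/\sqrt\pi\le\bar c\le c\le\sqrt{2\ln\lambda}.$$
The first inequality follows by taking the larger member of each of $\mu$ disjoint pairs. The classical expansion of the normal maximum [7] gives
$$c^2=2\ln\lambda-\ln\ln\lambda+O(1).\tag{1}$$

Rescaling the search space preserves Definitions 2.1 and 2.2. We therefore take the step size to be 1 whenever we study one generation or a run with a fixed step size.

In one generation the parents $(x,y)$ move to $(x+u,y+v)$, and $M$ changes to $M'=M+\Delta$. We write
$$A^\top x=ae',\qquad Ay=be,\qquad m=\min\{a,b\},$$
where $a,b\ge0$ and $e,e'$ are unit vectors. Thus $M=a+b$. Further, let
$$\chi=e\cdot Ae',\qquad s=|Ae'-\chi e|,\qquad s'=|A^\top e-\chi e'|.$$
These three numbers have modulus at most 1. The component of a vector $z$ orthogonal to $e$ is $z^\perp$.

The substitution $(x,y,A)\mapsto(y,x,-A^\top)$ exchanges the players. It sends $(a,b,e,e',\chi,s)$ to $(b,a,-e',-e,-\chi,s')$. Every statement about $u$ therefore has a *mirror statement* about $v$.

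We use three standard facts.

- **(G1)** If $f$ is an $\ell$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}f\le\ell^2$ and $\mathbb Ee^{\theta(f-\mathbb Ef)}\le e^{\ell^2\theta^2/2}$ for all real $\theta$. The expected maximum of $\lambda$ such centred variables is at most $\ell\sqrt{2\ln\lambda}$ [5].
- **(G2)** The open $\rho$-neighbourhood of a Borel set $S$ has measure at least $\Phi(\Phi^{-1}(\gamma(S))+\rho)$. This is the Gaussian isoperimetric inequality [4].
- **(G3)** $\gamma(S-w)\le\Phi(\Phi^{-1}(\gamma(S))+|w|)$ for every vector $w$, by the Neyman–Pearson lemma.

Call $X$ *$\ell$-light* if $\mathbb Ee^{\theta X}\le e^{\ell^2\theta^2/2}$ for all $\theta\ge0$. Then $\Pr[X\ge z]\le e^{-z^2/(2\ell^2)}$ for $z\ge0$. Multiplication by a number in $[0,1]$ preserves this property. By Hölder's inequality, the sum of an $\ell$-light and an $\ell'$-light variable is $(\ell+\ell')$-light, whatever their dependence.

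## 3 ANALYSIS OF MONOTONE FITNESS MEASURES ON BILINEAR

Once the opponents are fixed, a monotone measure induces a function on the search space that increases along a cone of directions. The next lemma shows that this alone nearly determines the mean of the selected mutation. No continuity is needed.

**Lemma 3.1.** *Let $e$ be a unit vector, and let $d_1,\dots,d_\lambda$ be orthogonal to $e$ with $|d_j|\le\delta$. Let $f:\mathbb R^n\to\mathbb R$ be Borel, with $f(z+w)>f(z)$ whenever $w\cdot(e+d_j)>0$ for all $j$. Let $u$ maximise $f$ among $\lambda$ independent standard Gaussian vectors. For $w\in\mathbb R^n$ put*
$$\tau(w)=\max_j w\cdot(e+d_j)+\delta^2|w|/2.$$
*Then*
$$\ln\mathbb Ee^{w\cdot u}\le|w|^2/2+c\,\tau(w)\qquad\text{and}\qquad w\cdot\mathbb Eu\le c\,\tau(w).$$

**Proof.** Let $Z$ be a standard Gaussian vector. Since $f$ increases strictly along $e$, the variable $f(Z)$ has a continuous distribution function $H$, and ties have probability zero.

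Put $\psi=\Phi^{-1}\circ H\circ f$. Then $\psi(Z)$ is standard normal, and $u$ has density $\lambda\Phi(\psi)^{\lambda-1}$ with respect to $\gamma$. Completing the square gives
$$\mathbb Ee^{w\cdot u}=e^{|w|^2/2}\,\mathbb E\big[\lambda\Phi(\psi(Z+w))^{\lambda-1}\big].\tag{2}$$

Take $h>h_0:=\max_jw\cdot(e+d_j)$. Then $(he-w)\cdot(e+d_j)>0$ for all $j$, so $\psi(Z+w)\le\psi(Z+he)$. Fix a level $\ell$ and let $S=\{\psi>\ell\}$, which has measure $\Phi(-\ell)$.

- If $h\ge0$, then (G3) gives $\gamma(S-he)\le\Phi(-\ell+\hat h)$, where $\hat h=h$.
- If $h<0$, put $\hat h=h/\sqrt{1+\delta^2}$. Every $z$ with $|z|<|\hat h|$ satisfies $(z-he)\cdot(e+d_j)>0$ for all $j$. Hence $S$ contains the open $|\hat h|$-neighbourhood of $S-he$. By (G2), again $\gamma(S-he)\le\Phi(-\ell+\hat h)$.

In both cases $\psi(Z+w)$ is stochastically dominated by $\mathcal N(\hat h,1)$. If $Z_{\max}$ is the maximum of $\lambda$ standard normal variables, the last expectation in (2) is therefore at most
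$$\int\lambda\Phi(z)^{\lambda-1}\Phi'(z-\hat h)\,dz=e^{-\hat h^2/2}\,\mathbb Ee^{\hat hZ_{\max}}\le e^{c\hat h},$$
by (G1).

Let $h\downarrow h_0$. Since $|h_0|\le|w|\sqrt{1+\delta^2}$, the limit of $\hat h$ is at most $h_0+|w|(\sqrt{1+\delta^2}-1)\le\tau(w)$. This proves the first claim. For the second, apply the first to $\theta w$, divide by $\theta$, and let $\theta\downarrow0$. ∎

On BILINEAR this gives a bound that holds at every point of the search space. Put $\bar a=\sqrt{a^2+r/4}$ and $\bar b=\sqrt{b^2+r/4}$.

**Lemma 3.2.** *Let $\mu=1$ and $2\ln\lambda\le r/64$, and let the algorithm use monotone measures. Then*
$$c\chi-6c\sqrt r/\bar b-Ae'\cdot u\qquad\text{and}\qquad -c\chi-6c\sqrt r/\bar a-A^\top e\cdot v$$
*are both $\sqrt2$-light.*

**Proof.** The second claim mirrors the first. Condition on the opponents $Q$, let $\Lambda=\max_j|Av_j|$, and fix $\theta\ge0$.

Suppose $\Lambda\le b/2$. Then $A(y+v_j)$ is a positive multiple of $e+d_j$, where
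$$d_j=\frac{(Av_j)^\perp}{b+e\cdot Av_j},\qquad |d_j|\le\delta:=2\Lambda/b\le1.\tag{3}$$
The fitness of $x+z$, as a function of $z$, thus satisfies the hypothesis of Lemma 3.1. Moreover $\tau(-\theta Ae')\le\theta(-\chi+3\Lambda/b)$.

If $\Lambda>b/2$, we use $-Ae'\cdot u\le\max_i(-Ae'\cdot u_i)$, together with (G1) and $1\le2-\chi$. In both cases
$$\ln\mathbb E\big[e^{-\theta Ae'\cdot u}\mid Q\big]\le\theta^2/2-c\theta\chi+c\theta\min\{4\Lambda/b,\,2\}.$$

The minimum is at most $(4\Lambda+\sqrt r)/(b+\sqrt r/2)\le(4\Lambda+\sqrt r)/\bar b$. By (G1), $\mathbb E\Lambda\le\sqrt r+\sqrt{2\ln\lambda}$. So $c(4\Lambda+\sqrt r)/\bar b$ has mean at most $6c\sqrt r/\bar b$. Its Lipschitz constant is at most $8c/\sqrt r\le1$. Averaging over $Q$ with (G1) proves the claim. ∎

## 4 ANALYSIS OF SMALL MUTATION STEPS

We now compute the drift when the step size is small compared with the distance to the optimum. The notation $O^*(\cdot)$ hides a factor $(n\lambda\kappa)^{C}$, where $C$ is an absolute constant.

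Let $U$ be the largest norm of the $2\lambda$ mutation vectors of a generation. Then $|\Delta|\le2U$, and every fixed moment of $U$ is $O^*(1)$. For $m\ge1$ let $G$ be the event $U\le m^{1/20}$. Markov's inequality for a high moment gives, for each fixed $j$,
$$\mathbb E[(1+U)^j;G^c]=O^*(m^{-2}).\tag{4}$$

Let $u^*$ be the mean of the $\mu$ vectors $u_i$ with the largest $e\cdot u_i$. Let $v^*$ be the mean of the $\mu$ vectors $v_j$ with the smallest $e'\cdot v_j$. These two vectors are independent.

The component $e\cdot u^*$ has mean $\bar c$ and, by (G1), variance at most $1/\mu$. The component $u^{*\perp}$ is independent of it, and is centred Gaussian with variance $1/\mu$ in every direction orthogonal to $e$. The mirror statements hold for $v^*$.

Put $\eta=2m^{-9/10}$. Let $E_u$ be the event that two of the numbers $e\cdot u_i$ are within $\eta$ of each other, and define $E_v$ likewise from the numbers $e'\cdot v_j$. These events are independent, and each has probability $O^*(\eta)$. On $G$ we have
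$$(u_i-u_l)\cdot A(y+v_j)\ge b\,e\cdot(u_i-u_l)-2m^{1/10}.\tag{5}$$
So on $G$, offspring $i$ dominates offspring $l$ whenever $e\cdot(u_i-u_l)>\eta$.

**Lemma 4.1.** *Let selection respect dominance and let $m\ge1$. Then*
$$\mathbb E\big[(|u-u^*|+|v-v^*|)(1+U)\big]=O^*(m^{-1/2}),\tag{6}$$
$$\mathbb E\Delta^2\le2/\mu+O^*(m^{-1/2}),\tag{7}$$
$$\mathbb E\Delta=Ae'\cdot\mathbb Eu+A^\top e\cdot\mathbb Ev+\frac{\bar c^2s^2+\nu}{2b}+\frac{\bar c^2s'^2+\nu'}{2a}+O^*(m^{-3/2}),\tag{8}$$
*where $\nu$ and $\nu'$ lie between $(r-2)/\mu$ and $(n-1)/\mu$.*

**Proof.** By (5), $u=u^*$ on $G\setminus E_u$, and likewise $v=v^*$ on $G\setminus E_v$. Together with (4), this gives (6).

Taylor's formula gives
$$|A(y+v)|=b+A^\top e\cdot v+\frac{|(Av)^\perp|^2}{2b}+O(|v|^3/b^2).$$
For $|v|>b/2$ the error bound holds trivially. The mirror expansion holds for $|A^\top(x+u)|$.

By (6), replacing $v$ by $v^*$ in the quadratic term changes its expectation by $O^*(m^{-3/2})$. We have $\mathbb E|(Av^*)^\perp|^2=\bar c^2s^2+\nu$, where $\nu$ is the trace of the covariance of $(Av^*)^\perp$.

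The covariance of $v^*$ lies between $(I-e'e'^\top)/\mu$ and $I/\mu$. Also $r-1\le\|(I-ee^\top)A\|_F^2\le n-1$. These give the bounds on $\nu$, and hence (8).

The same expansions and (6) give $\mathbb E\Delta^2=\mathbb E(Ae'\cdot u^*+A^\top e\cdot v^*)^2+O^*(m^{-1/2})$. The two summands are independent. They have means $\bar c\chi$ and $-\bar c\chi$, and variances at most $1/\mu$. This proves (7). ∎

The selection rule thus enters the drift only through the mean step.

**Lemma 4.2.** *Let $m\ge1$. Up to additive errors $O^*(m^{-3/2})$, the following hold.*

*(a) For $\mu=1$ and monotone measures, $Ae'\cdot\mathbb Eu\ge c\chi-c^2s/b$.*

*(b) For $\mu=1$ and selection respecting dominance, $Ae'\cdot\mathbb Eu\ge c\chi-23\sqrt r\ln\lambda/b$.*

*(c) For any $\mu$ and the measure $f^{\mathrm{wrs}}$, $\mathbb Eu=\bar ce-(\bar cc/b)(Ae'-\chi e)$.*

**Proof.** We may assume that $m$ exceeds any fixed power of $n\lambda$, since otherwise the error term covers the claims.

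(a) Condition on opponents with $\max_j|v_j|\le m^{1/20}$. By (4), the remaining outcomes contribute $O^*(m^{-2})$. In (3) we then have $\delta^2=O(m^{-19/10})$ and $d_j=(Av_j)^\perp/b+O(m^{-19/10})$.

Lemma 3.1 with $w=-Ae'$ gives
$$Ae'\cdot\mathbb E[u\mid Q]\ge c\chi-\frac cb\max_j\big(-(Ae')^\perp\cdot Av_j\big)-O^*(m^{-19/10}).$$
The maximum has expectation $c\,|A^\top(Ae')^\perp|\le cs$.

(b) Let $i_1$ and $i_2$ index the largest and second largest of the numbers $e\cdot u_i$. Write $u_{i_2}-u_{i_1}=-\zeta e+D$ with $D\perp e$. Then $\zeta$, $D$ and the opponents are independent, and $D$ is centred Gaussian with covariance $2(I-ee^\top)$.

The density of $\zeta$ at $h\ge0$ is $\lambda\int\Phi'(z+h)\,d(\Phi(z)^{\lambda-1})$. Integration by parts shows that it equals $c$ at $h=0$. It is $\lambda$-Lipschitz, so it is at most $2c$ on $[0,\eta]$.

Three of the numbers $e\cdot u_i$ lie within $\eta$ of each other with probability $O^*(\eta^2)$. This event and $G^c$ together contribute $O^*(m^{-3/2})$ to $\mathbb E|u-u^*|$. Outside them, (5) shows that $u\in\{u_{i_1},u_{i_2}\}$.

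Selecting $u_{i_2}$ requires $D\cdot Av_j\ge\zeta(b+e\cdot Av_j)$ for some $j$. On $G$ it therefore requires
$$\zeta\le\min\Big\{\eta,\ \frac2b\max_j(D\cdot Av_j)_+\Big\}.$$
The component $-\zeta e$ contributes $O^*(\eta^2)$ to $\mathbb E|Ae'\cdot(u-u^*)|$. The component $D$ contributes at most
$$\frac{4c}b\,\mathbb E\Big[|Ae'\cdot D|\max_j(D\cdot Av_j)_+\Big]\le\frac{8c\sqrt{\ln\lambda}}b\,\mathbb E\big[|Ae'\cdot D|\,|A^\top D|\big]\le\frac{16c\sqrt{r\ln\lambda}}b.$$
Here we used (G1) with $\lambda+1\le\lambda^2$ variables, and then Cauchy–Schwarz. Since $16\sqrt2<23$, the claim follows.

(c) Let $j^*$ minimise $e'\cdot v_j$. Let $u^\circ$ be the mean of the $\mu$ vectors $u_i$ with the largest $u_i\cdot A(y+v_{j^*})$.

On $G\setminus E_v$, opponent $j^*$ is the worst opponent of every offspring, so $u=u^\circ$. On $G\setminus E_u$, (5) gives $u=u^*=u^\circ$. Since $\Pr[E_u\cap E_v]=O^*(m^{-9/5})$, we obtain $\mathbb E|u-u^\circ|=O^*(m^{-3/2})$. Finally,
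$$\mathbb E[u^\circ\mid Q]=\bar c\,\frac{be+Av_{j^*}}{|be+Av_{j^*}|}=\bar c\Big(e+\frac{(Av_{j^*})^\perp}b+O(|v_{j^*}|^2/b^2)\Big),$$
and $\mathbb Ev_{j^*}=-ce'$. ∎

These expansions say little when one player is close to its optimum. In that case the other player is far away and barely changes direction, so the first player passes through like a random walk with drift.

Let $L(x,y)=\sqrt{|x|^2|y|^2-(x\cdot y)^2}$ be the area spanned by $x$ and $y$. It is a seminorm in each argument.

**Lemma 4.3.** *Let selection respect dominance and let the step size be 1. Let $R_0\ge1$ and let $N\ge2\kappa R_0$ be an integer. Start at time 0 from parents with $a\le R_0$ and $b\ge N^{10}$, and let $m_t$ be the value of $m$ at time $t$. Then*
$$\sum_{t<N}\mathbb E(1+m_t)^{-3/2}=O^*(R_0),\qquad\sum_{t<N}\mathbb E(1+m_t)^{-1}=O^*(R_0+\ln N).$$
*If $A=\pm I$, $n\ge2$, and $N$ exceeds a suitable absolute power of $n\lambda$, then also*
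$$\mathbb EL(x_N,y_N)\ge\tfrac18\,b\sqrt{N/\mu}.$$

**Proof.** Keep $e$ and $b$ at their initial values. Let $X_0=x_0$, and obtain $X_{t+1}$ from $X_t$ by adding the mean of the $\mu$ vectors $u_i$ of generation $t$ with the largest $e\cdot u_i$. The increments are independent copies of $u^*$.

Except with probability $O^*(b^{-1/2})$, both of the following hold in all $N\le b^{1/10}$ generations:

- all mutation vectors have norm at most $b^{1/10}$;
- no two of the numbers $e\cdot u_i$ are within $2b^{-7/10}$ of each other.

On this event every opponent stays within $b^{1/5}$ of $y_0$. As in (5), dominance then orders the offspring by $e\cdot u_i$. Hence $x_t=X_t$ and $|Ay_t|\ge N$ for all $t\le N$.

Let $8\kappa R_0\le t\le N$. By (G1), $e\cdot X_t\ge\bar ct/2-\kappa R_0\ge t/8$ except with probability $e^{-\bar c^2t/8}$. Therefore $\Pr[m_t<t/(8\kappa)]=O^*(t^{-2})$. Bounding the earlier terms by 1 gives both sums.

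For the last claim, $X_N^\perp$ is Gaussian with variance $N/\mu$ in each direction orthogonal to $e$. So $|X_N^\perp|\ge\sqrt{N/\mu}$ with probability at least $0.3$. On the event above, $L(x_N,y_N)\ge b|X_N^\perp|-2b^{2/5}$. For $N$ as stated, this is at least $\frac12b\sqrt{N/\mu}$ with probability at least $1/4$. ∎

## 5 EVERY MONOTONE FITNESS MEASURE NEEDS AN EXPONENTIAL POPULATION

In this section $\mu=1$. Both theorems bound the probability of success over an infinite run. The first allows any adaptation of the shared step size, and its constant is not optimised.

**Theorem 5.1.** *Consider the $(1,\lambda)$ CoEA on $\mathrm{BILINEAR}_A$ with monotone fitness measures and any rule for choosing $\sigma_t$. If $2\le\lambda\le e^{r/10^6}$, then for every $\varepsilon>0$,*
$$\Pr[T_\varepsilon<\infty]\le(2\varepsilon/M_1)^{r/10^6}.$$

In particular, with probability $1-e^{-\Omega(r)}$ the algorithm never samples a pair within a quarter of its initial distance. The second theorem fixes the step size and obtains the sharp constant for monotone measures.

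**Theorem 5.2.** *Consider the $(1,\lambda)$ CoEA on $\mathrm{BILINEAR}_A$ with a fixed step size $\sigma$. Let*

- *$k=r-2-c^2$ if it uses monotone fitness measures, or*
- *$k=r-2-46\sqrt r\ln\lambda$ if its selection merely respects dominance.*

*If $k\ge2$, there is a number $R$, depending only on $A$ and $\lambda$, such that for every $\varepsilon>0$,*
$$\Pr[T_\varepsilon<\infty]\le\big(\max\{2\varepsilon,R\sigma\}/M_1\big)^k.$$

Both proofs show that a negative power of the distance is a supermartingale. For Theorem 5.1 this must hold in every generation, however large the step size. The next lemma provides this.

Let $M_{\min}$ be the smallest distance of a pair of offspring. Put
$$h=M+\frac r{4(M+\sqrt r)},\qquad\widehat M=\begin{cases}M_{\min}&\text{if }M_{\min}<h/2,\\ M'&\text{otherwise.}\end{cases}$$

**Lemma 5.3.** *Under the assumptions of Theorem 5.1, let $p=\lceil r/10^6\rceil$. Then $\mathbb E\widehat M^{-p}\le M^{-p}$.*

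**Proof.** The assumptions give $r\ge10^6\ln2$, $p\le3r/10^6$ and $c\le\sqrt{2\ln\lambda}\le\sqrt r/200$. Since $h$ increases with $M$, we have $h\ge\sqrt r/4$. Hence $M+\sqrt r\le5h$, and
$$M/h\le\exp\big(-r/(20h^2)\big).\tag{9}$$

*Step 1: every offspring moves sideways.* Let $B=(I-e'e'^\top)A^\top$ and $\omega=\min_i|Bu_i|$. Then $\|B\|\le1$ and $\|B\|_F^2\ge r-1$. By (G1), $\mathbb E\omega\ge\sqrt{r-2}-\sqrt{2\ln\lambda}\ge\sqrt r/2$, so $\sqrt r/2-\omega$ is 1-light.

We have $|A^\top(x+u_i)|^2=(a+Ae'\cdot u_i)^2+|Bu_i|^2$. Cauchy–Schwarz with the unit vector $(a,\sqrt r/2)/\bar a$ gives, for every $i$,
$$|A^\top(x+u_i)|\ge\bar a+\frac a{\bar a}\,Ae'\cdot u_i-\frac{\sqrt r}{2\bar a}\Big(\frac{\sqrt r}2-\omega\Big).\tag{10}$$

*Step 2: the selected pair.* Add (10) to its mirror statement and apply Lemma 3.2. Since $2+2\sqrt2\le5$, there is a 5-light variable $X$ with
$$M'\ge\bar a+\bar b+c\chi\Big(\frac a{\bar a}-\frac b{\bar b}\Big)-6c\sqrt r\Big(\frac1{\bar a}+\frac1{\bar b}\Big)-X.$$
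Now $\bar a-a\ge r/(8\bar a)$ and $0\le1-a/\bar a\le\sqrt r/(2\bar a)$, and similarly for $b$. Also $1/\bar a+1/\bar b\ge4/(M+\sqrt r)$. Thus $\bar a+\bar b\ge h$, and
$$M'\ge M+\Big(\frac r8-6.5\,c\sqrt r\Big)\Big(\frac1{\bar a}+\frac1{\bar b}\Big)-X\ge h-X.$$

For $z\le1/2$ we have $(1+3z)/(1-z)\le e^{4z}$. This is trivial for $z\le-1/3$. Otherwise, $4z-\ln(1+3z)+\ln(1-z)$ vanishes at 0 and its derivative has the sign of $z$. Rearranging and using convexity gives
$$(1-z)^{-p}\le\big(\tfrac34+\tfrac14e^{4z}\big)^p\le\tfrac34+\tfrac14e^{4pz}.$$

Let $E$ be the event $M_{\min}<h/2$. Outside $E$ we may take $z=1-M'/h$, which is at most $X/h$. Therefore
$$\mathbb E[(h/M')^p;E^c]\le\tfrac34+\tfrac14\mathbb Ee^{4pX/h}\le\exp(200p^2/h^2).\tag{11}$$

*Step 3: unusually good offspring.* The variable $\max_i(-Ae'\cdot u_i)-c$ is 1-light. So (10) and its mirror statement give $M_{\min}\ge h-2c-X'$ for a 4-light variable $X'$. Since $2c\le h/4$, we obtain $\Pr[E]\le e^{-h^2/512}$.

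Let $\beta_l\le1$ be the singular values of $B$. Bernoulli's inequality gives, for $\theta\ge0$,
$$\mathbb Ee^{-\theta|Bu_1|^2}=\prod_l(1+2\theta\beta_l^2)^{-1/2}\le(1+2\theta)^{-(r-1)/2}.$$
Integrating against $\theta^{p-1}/(p-1)!$ yields
$$\mathbb E|Bu_1|^{-2p}\le\prod_{l=1}^p(r-1-2l)^{-1}\le(2/r)^p.$$

Since $M_{\min}\ge\omega$, it follows that $\mathbb EM_{\min}^{-2p}\le\lambda(2/r)^p$. By Cauchy–Schwarz and $r\le16h^2$,
$$\mathbb E[(h/M_{\min})^p;E]\le\sqrt\lambda\,\Big(\frac{2h^2}r\Big)^{p/2}e^{-h^2/1024}\le\exp\Big(\frac{11h^2}{10^6}-\frac{h^2}{1024}\Big)\le\frac{2048}{h^2}.$$

Adding (11) gives $\mathbb E(h/\widehat M)^p\le\exp(2248p^2/h^2)\le\exp(pr/(20h^2))$. The lemma now follows from (9). ∎

**Proof of Theorem 5.1.** Assume $2\varepsilon<M_1$, as otherwise there is nothing to prove. Let $Y_t=(2\varepsilon/M_t)^p$ until the parents have distance at most $2\varepsilon$ or a pair of distance at most $\varepsilon$ has been sampled. From then on let $Y_t=1$.

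In each earlier generation, $Y_{t+1}\le(2\varepsilon/\widehat M)^p$, where $\varepsilon$ is rescaled along with the search space. Indeed, if a pair of distance at most $\varepsilon$ is sampled, then $M_{\min}<M/2\le h/2$, and so $\widehat M\le\varepsilon$. Otherwise we use $\widehat M\le M'$.

By Lemma 5.3, $(Y_t)$ is a non-negative supermartingale for every choice of step sizes. It reaches 1 with probability at most $Y_1$. ∎

**Proof of Theorem 5.2.** Take $\sigma=1$. Constants in this proof may depend on $A$ and $\lambda$. Insert Lemma 4.2(a) or (b), with its mirror statement, into (8). The terms $\pm c\chi$ cancel. In case (a), use $2s-s^2\le1$. In both cases, for $m\ge1$,
$$\mathbb E\Delta\ge\frac k2\Big(\frac1a+\frac1b\Big)-O(m^{-3/2}).\tag{12}$$
Since $k\ge2$ and $|\Delta|\le2U$, at every point of the search space we have
$$\mathbb E\Delta\ge(1+m)^{-1}-O\big((1+m)^{-3/2}\big).\tag{13}$$

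Divide the run into blocks. A block lasts one generation if it starts with $m\ge R_0$, and $N$ generations otherwise. Let $D$ be the change of $M$ over a block. We claim that $R_0$ and $N$ can be chosen so that, for all large $M$,
$$M\,\mathbb ED-\tfrac{k+1}2\,\mathbb ED^2\ge\tfrac12.\tag{14}$$

*Short blocks.* Use (12), (7) and $M(1/a+1/b)\ge4$. For large $R_0$, the left side of (14) is at least $(2k-\frac14)-(k+\frac54)\ge\frac12$.

*Long blocks.* Here $\mathbb Em_t\le R_0+t\,\mathbb EU$. For $M\ge N^{10}+R_0$, (13), Jensen's inequality and Lemma 4.3 give
$$\mathbb ED\ge\sum_{t<N}\frac1{1+R_0+t\,\mathbb EU}-O(R_0).$$
The sum diverges as $N\to\infty$, so we can fix $N$ with $\mathbb ED\ge1$. Since $\mathbb ED^2=O(N^2)$, (14) holds for large $M$.

Call a block *exceptional* if the sum of $2U$ over its generations exceeds $M/2$. All moments of this sum are bounded. So the probability of this event, and its contribution to $\mathbb E|D|$, are $O(M^{-k-3})$. In any other block, all parents and sampled pairs have distance at least $M/2$. Taylor's formula and (14) give
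$$\mathbb E[(M+D)^{-k};\text{not exceptional}]\le M^{-k}-\tfrac k2M^{-k-2}+O(M^{-k-3}).$$

Let $\rho=\max\{2\varepsilon,R\}$. At the start of each block put $Y=(\rho/M)^k$. Set $Y=1$ permanently after an exceptional block, or once a block starts with $M\le\rho$. For large $R$, the last display shows that $Y$ is a supermartingale. If $T_\varepsilon<\infty$, then $Y$ reaches 1, which happens with probability at most $(\rho/M_1)^k$. ∎

## 6 FITNESS BASED ON WORST INTERACTIONS ATTAINS THE THRESHOLD

In this section $A=I$, so $g(x,y)=x\cdot y$ and $r=n$. Put $\Gamma=\bar c(2c-\bar c)$, which equals $c^2$ when $\mu=1$.

**Theorem 6.1.** *There is an absolute constant $K$ with the following property. Let $n\ge6$ and $\mu\Gamma\ge n+5$. Consider Algorithm 1 on $\mathrm{BILINEAR}_I$ with fitness measure $f^{\mathrm{wrs}}$ and a fixed step size $\sigma\le\varepsilon/(n\lambda)^K$. Then*
$$\mathbb E[T_\varepsilon]\le1+3\mu(M_1/\sigma)^2.$$

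Here $\chi$ and $s=s'$ are the cosine and sine of the angle between $x$ and $y$. The distance alone is not a suitable potential, because it increases when the two vectors are nearly parallel. In that situation, however, mutation increases the area $L=abs$. A third term, $W=(a-b)\chi$, evens out the drift along a cycle. We set $W=0$ if $ab=0$, and use
$$V=M^2-3L-(2c-\bar c)W.$$
Since $0\le L\le M^2/4$ and $|W|\le M$,
$$-4c^2\le V\le M^2+2cM.\tag{15}$$
Primes on $M$, $L$, $W$ and $V$ denote their values after one generation.

**Lemma 6.2.** *Under the assumptions of Theorem 6.1, with step size 1, there is $R_0=O^*(1)$ such that $\mathbb E[V'-V]\le-1/(2\mu)$ whenever $m\ge R_0$.*

**Proof.** Let $q=(a^2+b^2)/(2ab)\ge1$. Then $M/m\le M(1/a+1/b)=2q+2\le4q$. Write $\mathcal E$ for any error of size $O^*(qm^{-1/2})$. By Lemma 4.2(c) and its mirror statement, up to $O^*(m^{-3/2})$,
$$\mathbb Eu=\bar ce-\frac{\bar cc}b(e'-\chi e),\qquad\mathbb Ev=-\bar ce'-\frac{\bar cc}a(e-\chi e').\tag{16}$$

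*The distance.* Inserting (16) into (8) gives
$$\mathbb E\Delta\le\frac12\Big(\frac1a+\frac1b\Big)\Big(\frac{n-1}\mu-\Gamma s^2\Big)+O^*(m^{-3/2}).\tag{17}$$
Together with (7),
$$\mathbb E[M'^2-M^2]\le(2q+2)\Big(\frac{n-1}\mu-\Gamma s^2\Big)+\frac2\mu+\mathcal E.\tag{18}$$

*The area.* Choose orthonormal coordinates in which $x$ and $y$ lie in the first coordinate plane. Let $\pi$ be the projection onto this plane, and $\det$ the determinant of the projections, oriented so that $\det(x,y)=L$. Writing $u^{(l)}$ for the $l$-th coordinate of $u$, put
$$D=\det(u,y)+\det(x,v)+\det(u,v),\qquad S^2=\sum_{l\ge3}\big|u^{(l)}\pi(y+v)-v^{(l)}\pi(x+u)\big|^2,$$
with $S\ge0$. The squared area is the sum of the squared $2\times2$ minors, so $L'^2\ge(L+D)^2+S^2$.

Let $\tilde L=ab/(2-s)$. Then $\tilde L\ge L$ and $\tilde L\ge Mm/4$. Hence
$$L'-L\ge D+\frac{S^2}{2\tilde L+2|D|+S}\ge D+\frac{S^2}{2\tilde L}-\frac{S^2(2|D|+S)}{4\tilde L^2}.$$
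Both $|D|$ and $S$ are $O(M(1+U)^2)$, so the last term has expectation $O^*(M/m^2)=\mathcal E$.

By (6) and the distributions of $u^*$ and $v^*$,
$$\mathbb ES^2=(n-2)(a^2+b^2)/\mu+O^*(M^2m^{-1/2}).$$
By (16), the first two terms of $D$ each have expectation $-\bar ccs+\mathcal E$. By (6) and independence, the third has expectation $\det(\bar ce,-\bar ce')+\mathcal E=\bar c^2s+\mathcal E$. Therefore
$$\mathbb E[L'-L]\ge-\Gamma s+\frac{(n-2)(2-s)q}\mu+\mathcal E.\tag{19}$$

*The third term.* In the direction $(e,-e')$, the derivatives of $a$, $b$ and $\chi$ are $\chi$, $-\chi$ and $s^2(b-a)/(ab)$. So the derivative of $W$ is
$$2\chi^2-s^2(a-b)^2/(ab)=2(1-s^2q).$$

As long as each player moves by at most $m/2$, the first derivatives of $W$ are $O(q)$ and the second derivatives are $O(q/m)$. The remainder of the linear approximation is then $O(qU^2/m)$. The same bound holds if $U>m/2$, because both $W'-W$ and its linear part are $O(M+qU)$. By (16),
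$$\mathbb E[W'-W]=2\bar c(1-s^2q)+\mathcal E.\tag{20}$$

*The sum.* When we combine (18)–(20), the terms $\Gamma s^2q$ cancel, leaving
$$\mu\,\mathbb E[V'-V]\le(2q+2)(n-1)+2-3(n-2)(2-s)q-\mu\Gamma(2s^2-3s+2)+\mathcal E.$$
Apart from $\mathcal E$, the right side is affine in $q$, with slope at most $4-n\le-1$.

Since $2s^2-3s+2\ge s$ and $\mu\Gamma\ge n+5$, its value at $q=1$ is at most
$$4n-2-3(n-2)(2-s)-(n+5)s.$$
This is affine in $s$. It equals $10-2n\le-1$ at $s=0$, and $-1$ at $s=1$. Thus $\mu\,\mathbb E[V'-V]\le-q+O^*(qm^{-1/2})$, which proves the lemma. ∎

**Proof of Theorem 6.1.** Take $\sigma=1$. Use blocks as in Theorem 5.2, with $R_0\ge1$ from Lemma 6.2 and with $N$ a sufficiently large absolute power of $n\lambda$. Put $R=2N^{10}$.

Consider a long block starting with $M>R$. By symmetry assume $a<R_0$, so that $b\ge M/2\ge N^{10}$.

By (17) and $|\Delta|\le2U$, we have $\mathbb E\Delta\le O^*(1/(1+m))$ everywhere. Lemma 4.3 then bounds the expected increase of $M$ over the block by $O^*(R_0+\ln N)$. The second moment of this change is $O^*(N^2)$.

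The expected absolute change of $W$ is $O^*(M)$. The area starts at no more than $R_0M$ and, by Lemma 4.3, ends with expectation at least $M\sqrt{N/\mu}/16$. So the expected change of $V$ is at most
$$M\cdot O^*(R_0+\ln N)+O^*(N^2)-\tfrac3{16}M\sqrt{N/\mu}.$$
For our choice of $N$, this is at most $-N$.

Together with Lemma 6.2, every block starting with $M>R$ reduces $V$ in expectation by at least its length divided by $2\mu$. By (15) and optional stopping, the expected number of generations before a block starts with $M\le R$ is at most $2\mu(M_1^2+2cM_1+4c^2)$.

If $M_1>R$, this is at most $3\mu M_1^2$. If $M_1\le R$, no generation is needed. Choosing $K$ with $R\le(n\lambda)^K$ completes the proof. ∎

The lower and upper bounds now meet.

**Corollary 6.3 (Critical population size).** *There are absolute constants $C_1,C_2>0$ such that the following holds for all large $n$. Consider the $(1,\lambda)$ CoEA on $\mathrm{BILINEAR}_I$ with a fixed step size $\sigma$ that is sufficiently small in terms of $n$, $\lambda$ and $\varepsilon$.*

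- *If $2\le\lambda\le C_1\sqrt n\,e^{n/2}$, then every choice of monotone measures gives $\Pr[T_\varepsilon=\infty]\ge1-(2\varepsilon/M_1)^2$.*
- *If $\lambda\ge C_2\sqrt n\,e^{n/2}$, then $f^{\mathrm{wrs}}$ gives $\mathbb E[T_\varepsilon]\le1+3(M_1/\sigma)^2$.*

**Proof.** By (1), and since $c$ increases with $\lambda$, suitable constants give $c^2\le n-4$ in the first case and $c^2\ge n+5$ in the second. Apply Theorems 5.2 and 6.1. ∎

**Corollary 6.4 (Recombination).** *Let $n\ge6$, $\mu=6n$, $\lambda=12n$ and $\sigma=\varepsilon/(12n^2)^K$. With $f^{\mathrm{wrs}}$, Algorithm 1 reaches distance $\varepsilon$ on $\mathrm{BILINEAR}_I$ after an expected number of evaluations polynomial in $n$ and $M_1/\varepsilon$.*

**Proof.** We have $\mu\Gamma\ge\mu\bar c^2\ge6n/\pi\ge n+5$, so Theorem 6.1 applies. Each generation costs $144n^2$ evaluations. ∎

For large $n$, Theorem 5.1 shows that the same number of offspring without recombination fails under every monotone measure and every rule for the shared step size.

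## 7 CONCLUSIONS

For the Gaussian $(1,\lambda)$ CoEA on $x\cdot y$ with small fixed steps, the worst payoff needs the smallest population of all monotone fitness measures, up to a constant factor. That population is nevertheless exponential in the dimension. The efficiency found in [9] thus depends on the low dimension of the benchmark, and no other monotone measure restores it.

The reason is a simple balance. Selection can pull the populations inwards by an amount that grows like $\ln\lambda$, while unselected mutation pushes them outwards by an amount that grows like the stable rank. Recombination divides the second amount by $\mu$, which is why a linear population then suffices.

Several questions remain. Our upper bound covers only the identity matrix. We do not know whether adaptive step sizes can lower the exponent $n/2$, or whether the exponent of order $\sqrt r$ is tight for rules that merely respect dominance. The lower bounds do not cover separately adapted step sizes, archives, or measures such as win counts that can tie a solution with one that dominates it.

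## REFERENCES

[1] Y. Akimoto. Saddle point optimization with approximate minimization oracle. In *GECCO '21*. ACM, 2021.

[2] J. P. Bailey and G. Piliouras. Multiplicative weights update in zero-sum games. In *EC '18*. ACM, 2018.

[3] H.-G. Beyer. *The Theory of Evolution Strategies*. Springer, 2001.

[4] C. Borell. The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30:207–216, 1975.

[5] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[6] A. Bucci. *Emergent Geometric Organization and Informative Dimensions in Coevolutionary Algorithms*. PhD thesis, Brandeis University, 2007.

[7] H. Cramér. *Mathematical Methods of Statistics*. Princeton University Press, 1946.

[8] S. G. Ficici and J. B. Pollack. Pareto optimality in coevolutionary learning. In *ECAL 2001*. Springer, 2001.

[9] M. A. Hevia Fajardo and P. K. Lehre. How fitness aggregation methods affect the performance of competitive CoEAs on bilinear problems. In *GECCO '23*, pages 1593–1601. ACM, 2023.

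[10] M. A. Hevia Fajardo and P. K. Lehre. Ranking diversity benefits coevolutionary algorithms on an intransitive game. In *PPSN XVIII*. Springer, 2024.

[11] M. A. Hevia Fajardo, P. K. Lehre, and S. Lin. Runtime analysis of a co-evolutionary algorithm: Overcoming negative drift in maximin-optimisation. In *FOGA '23*, pages 73–83. ACM, 2023.

[12] G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, 12:747–756, 1976.

[13] J. Lamperti. Criteria for the recurrence or transience of stochastic process. I. *Journal of Mathematical Analysis and Applications*, 1:314–330, 1960.

[14] P. K. Lehre. Runtime analysis of competitive co-evolutionary algorithms for maximin optimisation of a bilinear function. *Algorithmica*, 2024.

[15] P. K. Lehre and S. Lin. Overcoming binary adversarial optimisation with competitive coevolution. In *PPSN XVIII*. Springer, 2024.

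[16] S. P. Meyn and R. L. Tweedie. State-dependent criteria for convergence of Markov chains. *Annals of Applied Probability*, 4:149–168, 1994.

[17] E. Popovici, A. Bucci, R. P. Wiegand, and E. D. de Jong. Coevolutionary principles. In *Handbook of Natural Computing*, pages 987–1033. Springer, 2012.

[18] C. D. Rosin and R. K. Belew. New methods for competitive coevolution. *Evolutionary Computation*, 5(1):1–29, 1997.
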